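\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\title{A Short Proof of the Analytic Multi-class Support Vector Machine Policy for Safety-guaranteed Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim, Gupta, Choi and Hwang enforce hard state constraints in reinforcement learning (RL) by representing a table of safe actions with a multi-class support vector machine (SVM). Their main theorem gives the multipliers and decision values of this SVM in the limit of a narrow Gaussian kernel, and concludes that the policy reproduces the table. We derive the whole theorem from one identity: each signed multiplier equals its label minus the mean label. The decision values follow by substitution. One completed square then gives optimality, uniqueness and passage to the limit together. The proof needs no auxiliary lemma, differentiation or optimality conditions. It also covers the constant table, which the original argument leaves out.
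\end{abstract}

\section{Introduction}
An RL agent that controls a physical system must respect its constraints while it is still learning. When the dynamics are known and deterministic, $Q$-learning \cite{watkins} can be restricted to actions with a safe successor. If the policy is stored in a classifier, however, a single misclassified state can undo this precaution. The classifier must therefore reproduce its training table exactly.

Kim et al.\ \cite[Theorem 1]{kim} established this for a one-versus-rest SVM whose Gaussian kernel has vanishing width. Their proof eliminates the offset from the decision function, rearranges the resulting double sum in a separate lemma, and evaluates it by counting ordered pairs of labels. The multipliers are found by differentiating the limiting objective among vectors that are constant on each class.

The closest earlier work is by Keerthi and Lin \cite{keerthi}, who obtained the same limiting multipliers and offset for a binary SVM. They use the Karush--Kuhn--Tucker conditions and a separate lemma on convergence of solutions.\footnote{This account of the formulas and proof in \cite{keerthi} is from memory and has not been rechecked against the text.} Nakayama et al.\ \cite{nakayama} solved a related high-dimensional limit in two stages, first with the sum of the multipliers fixed and then by completing a square in that sum. For SVMs without offset, Muthukumar et al.\ \cite{muthukumar} and Hsu et al.\ \cite{hsu} used the principle that coefficients which interpolate the labels are optimal whenever they are feasible.

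Our argument is an elementary instance of that principle, with an offset. The idea is to keep the offset and recognize it as the mean label. The same identity that evaluates the decision function then turns the limiting objective into a squared distance from the claimed solution, up to a constant. This removes the double-sum lemma and the counting in \cite{kim}, and one inequality replaces both the optimality conditions and the convergence lemma. The formulas are known and completing a square is standard. Our contribution is the shorter proof.

Section \ref{sec:2} recalls the control problem. Section \ref{sec:3} states the main theorem and derives its consequences for learning. Section \ref{sec:4} gives two examples, and Section \ref{sec:5} concludes. The Appendix contains the proof of the main theorem.

\section{Problem Formulation}\label{sec:2}
Let $\mathcal X=\{x^{(i)}\}_{i=1}^N$ consist of distinct points of $\mathbb R^d$, and number the actions as $\mathcal U=\{1,\dots,M\}$. Transitions and rewards are deterministic:
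\[
x_{t+1}=f(x_t,u_t),\qquad r_{t+1}=g(x_t,u_t).
\]
A state $x$ is \emph{safe} if every component of the constraint vector $\mathcal C(x)$ is negative. An episode ends on reaching a terminal set $\mathcal X_f$. For a given $\gamma\in(0,1]$, the agent seeks the largest return $\sum_t\gamma^t r_{t+1}$ among trajectories that visit only safe states.

\section{Solution Approach}\label{sec:3}
We first recall the construction of \cite{kim}.

\medskip\noindent\textbf{Definition 1}
The \emph{safe actions} at a safe state $x$ form the set
\[
\mathcal U_{\rm safe}(x)=\{u\in\mathcal U:\mathcal C(f(x,u))<0\}.
\]

After each transition, the Critic performs the update
\begin{equation}\label{eq:Q}
\begin{split}
Q(x_t,u_t)&\leftarrow(1-\beta)Q(x_t,u_t)+\beta\,(BQ)(x_t,u_t),\\
(BQ)(x,u)&:=g(x,u)+\gamma\max_{v\in\mathcal U_{\rm safe}(f(x,u))}Q(f(x,u),v),
\end{split}
\end{equation}
where the maximum is read as zero at a terminal state. The Actor labels each $x^{(i)}$ with a safe action $y^{(i)}$ of largest $Q$-value. States at which the agent never acts may be labeled arbitrarily. The multi-class SVM is built from this table as follows.

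\begin{itemize}
\item For each action $k$, put $\tilde y^{(i)}_{(k)}=+1$ if $y^{(i)}=k$, and $\tilde y^{(i)}_{(k)}=-1$ otherwise. Let $N^+_{(k)}$ and $N^-_{(k)}$ count the positive and negative labels.

\item With $K_{ij}=\exp(-\eta\|x^{(i)}-x^{(j)}\|^2)$ and $0<U_b<\infty$, the binary problem is
\begin{equation}\label{eq:dual}
\begin{split}
\min_\alpha\quad &W(\alpha)=\frac12\sum_{i,j}\alpha_i\alpha_j\tilde y^{(i)}_{(k)}\tilde y^{(j)}_{(k)}K_{ij}-\sum_i\alpha_i\\
\text{subject to}\quad&\sum_i\alpha_i\tilde y^{(i)}_{(k)}=0,\qquad 0\le\alpha_i\le U_b .
\end{split}
\end{equation}

\item A multiplier vector $\alpha$ determines the decision values
\begin{equation}\label{eq:h}
h_{(k)}(x^{(i)})=\sum_l\alpha_l\tilde y^{(l)}_{(k)}K_{il}+b_{(k)},\qquad
b_{(k)}=\tilde y^{(j)}_{(k)}-\sum_l\alpha_l\tilde y^{(l)}_{(k)}K_{jl}.
\end{equation}
In \cite{kim}, $j$ is any index with $\alpha_j\ne0$. We allow every index $j$, so that the definition also applies when $\alpha=0$. The rescaled decision values are
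\[
\tilde h_{(k)}=\Big(\sum_l\alpha_l\Big)h_{(k)}.
\]

\item The policy, with parameter $\theta=\{\tilde y_{(k)}\}_{k=1}^M$, is
\begin{equation}\label{eq:pi}
\pi(x;\theta)=\arg\max_k h_{(k)}(x).
\end{equation}
\end{itemize}

The appendix of \cite{kim} renames $\tilde h$ as $h$, and the decision-value formula in that paper's theorem refers to $\tilde h$. We keep the two functions apart and evaluate both. Since the states are distinct, $K$ tends to the identity matrix $I$ as $\eta\to\infty$. We write $\eta=\infty$ for the case $K=I$.

\medskip\noindent\textbf{Theorem 1}
Given any labels $y^{(1)},\dots,y^{(N)}$, let $a_{(k)}$ be the multiplier vector with entries
\begin{equation}\label{eq:a}
\alpha^+_{(k)}=\frac{2N^-_{(k)}}{N}\qquad\text{and}\qquad\alpha^-_{(k)}=\frac{2N^+_{(k)}}{N}
\end{equation}
at the positive and negative labels, respectively.
\begin{enumerate}
\item \emph{Decision values}: At $\eta=\infty$, these multipliers give
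\begin{equation}\label{eq:values}
h_{(k)}(x^{(i)})=\tilde y^{(i)}_{(k)},\qquad
\tilde h_{(k)}(x^{(i)})=\operatorname{sgn}\big(\tilde y^{(i)}_{(k)}\big)\frac{4N^+_{(k)}N^-_{(k)}}{N^+_{(k)}+N^-_{(k)}} .
\end{equation}
\item \emph{Policy}: Consequently, $\pi(x^{(i)};\theta)=y^{(i)}$ for every $i$. This remains true with $\tilde h$ in place of $h$ in \eqref{eq:pi} if the table contains at least two actions.
\item \emph{Optimality and limit}: Suppose that no entry of any $a_{(k)}$ exceeds $U_b$, as is always the case for $U_b\ge2$. Then $a_{(k)}$ is the unique solution of \eqref{eq:dual} at $\eta=\infty$. As $\eta\to\infty$, any solutions of \eqref{eq:dual} tend to $a_{(k)}$, their decision values tend to \eqref{eq:values}, and statement 2 holds for them once $\eta$ is large enough.
\end{enumerate}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

Neither proviso weakens the theorem of \cite{kim}. The bound on $U_b$ is implicit there, since otherwise \eqref{eq:a} is infeasible. For a constant table every $\tilde h_{(k)}$ vanishes, and \cite[Remark 1]{kim} sets this case aside. With $h$, no exception is needed.

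\medskip
During learning, the agent follows $\pi$ with probability $1-\epsilon$ and otherwise draws an action from $\mathcal U_{\rm safe}(x_t)$. Kim et al.\ deduce convergence and safety from Theorem 1 and the theory of $Q$-learning. For completeness, we prove this consequence with its hypotheses made explicit. The convergence argument is a standard monotonicity argument of asynchronous dynamic programming; see \cite{bt}.

\medskip\noindent\textbf{Theorem 2}
Assume that episodes start at safe states and that every safe nonterminal state has a safe action. Let $\pi$ be given by \eqref{eq:pi} and \eqref{eq:values}.
\begin{enumerate}
\item \emph{Convergence and optimality}: Let $0<\beta\le1$, and suppose that every safe action at every safe nonterminal state is tried infinitely often. If $\gamma=1$, suppose also that every safe state has a safe path to $\mathcal X_f$ and that every cycle of safe nonterminal states has negative total reward. Then, on these state--action pairs, $Q$ converges to the optimal safe return $Q^*$, and $\pi$ is eventually optimal.
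\item \emph{Safety}: Every state visited in learning or execution is safe.
\end{enumerate}

\begin{proof}
For any table $Q$, the value $(B^nQ)(x,u)$ is the best return of a safe trajectory that starts with $(x,u)$ and is cut off after $n$ steps. An unfinished trajectory receives the additional amount $\gamma^n\max_{v\in\mathcal U_{\rm safe}(x_n)}Q(x_n,v)$. For $\gamma<1$, the cutoff changes returns by $O(\gamma^n)$. For $\gamma=1$, an unfinished trajectory splits into a simple path and at least $(n-N)/N$ simple cycles, so its return tends to $-\infty$ uniformly. In both cases $Q^*$ is finite, $B^nQ\to Q^*$, and $BQ^*=Q^*$.

The map $B$ is monotone and nonexpansive in the maximum norm. Thus \eqref{eq:Q} never increases $\|Q-Q^*\|_\infty$, and the iterates have finite entrywise lower and upper limits $\underline Q$ and $\overline Q$. For any $\delta>0$, eventually $BQ\le B\overline Q+\delta$. From then on, each update of an entry multiplies any excess over this bound by at most $1-\beta$. Hence $\overline Q\le B\overline Q$, and symmetrically $\underline Q\ge B\underline Q$. Iterating gives
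\[
B^n\underline Q\le\underline Q\le\overline Q\le B^n\overline Q,
\]
so $\underline Q=\overline Q=Q^*$.

By Theorem 1, $\pi$ selects a safe maximizer of $Q$. There are finitely many pairs, so eventually this is also a safe maximizer of $Q^*$. Along a trajectory of such a policy,
\[
Q^*(x_0,u_0)=\sum_{t<n}\gamma^tr_{t+1}+\gamma^nQ^*(x_n,u_n),
\]
with the last term zero at termination. That term tends to zero if $\gamma<1$. If $\gamma=1$, the identity bounds the partial returns and so forces termination. The policy therefore attains the optimal return.

Finally, $\pi$ chooses safe actions by Theorem 1, and exploration does so by definition. The second statement follows by induction on $t$.
\end{proof}

\section{Numerical Results}\label{sec:4}
The following two examples can be checked by hand. Neither is used in the proofs.

First, take six states, four actions and the labels $(1,1,1,2,2,3)$. Table \ref{tab:1} lists the multipliers and offsets at $\eta=\infty$. Every positive label receives the value $\alpha^++b=1$ and every negative label receives $-\alpha^-+b=-1$, including for the unused fourth action.

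\begin{table}[h]
\centering
\begin{tabular}{cccccc}
\toprule
$k$&$N^+$&$\alpha^+$&$\alpha^-$&$b$&$\sum_i\alpha_i$\\
\midrule
1&3&$1$&$1$&$0$&$6$\\
2&2&$4/3$&$2/3$&$-1/3$&$16/3$\\
3&1&$5/3$&$1/3$&$-2/3$&$10/3$\\
4&0&unused&$0$&$-1$&$0$\\
\bottomrule
\end{tabular}
\caption{In each row, the offset is the mean of the binary labels.}
\label{tab:1}
\end{table}

Second, suppose that the multipliers \eqref{eq:a} are used at a finite $\eta$. Fix $k$, let $\mu$ be the mean binary label, and put
\[
\rho=\max_i\sum_{l\ne i}K_{il},\qquad s_i=\sum_{l\ne i}K_{il}\big(\tilde y^{(l)}_{(k)}-\mu\big).
\]
Identity \eqref{eq:key} below gives $h_{(k)}(x^{(i)})-\tilde y^{(i)}_{(k)}=s_i-s_j$. Every $s_i$ lies in $[-(1+\mu)\rho,(1-\mu)\rho]$, so this error is at most $2\rho$ in absolute value. If $\mathcal X\subset\mathbb Z^d$ with $d\le4$ and $\eta\ge3$, then
\[
\rho\le\Big(\sum_{n\in\mathbb Z}e^{-3n^2}\Big)^4-1<1.1^4-1<\frac12 .
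\]
On such grids, whatever their size, $\eta=3$ already gives every decision value the correct sign, so the policy reproduces the table.

\section{Conclusions and Future Work}\label{sec:5}
In the narrow-kernel limit, the SVM stores the centered labels in its signed multipliers and their mean in its offset. Adding the two returns the labels, which explains the theorem of Kim et al. The argument concerns only the training states. An extension to continuous state spaces would need further assumptions that control safety between them.

\section*{Broader Impact}
This note simplifies the analysis of an existing method. Its safety conclusion depends on an exact model and on the absence of safe nonterminal states with no safe action.

\section*{Appendix}
While one action $k$ is fixed, we drop it from the notation and write $\tilde y_i$ for $\tilde y^{(i)}_{(k)}$.

\begin{proof}[Proof of Theorem 1]
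Let $\mu=(N^+-N^-)/N$ be the mean of the $\tilde y_i$. Formula \eqref{eq:a} says that $a_i=1-\mu\tilde y_i$, or equivalently
\begin{equation}\label{eq:key}
a_i\tilde y_i=\tilde y_i-\mu .
\end{equation}

\emph{1. Decision values.} For $K=I$, every choice of $j$ in \eqref{eq:h} gives $b=\tilde y_j-a_j\tilde y_j=\mu$. Hence
\[
h(x^{(i)})=a_i\tilde y_i+\mu=\tilde y_i .
\]
Multiplying by $\sum_ia_i=N^+\alpha^++N^-\alpha^-=4N^+N^-/N$ gives the formula for $\tilde h$.

\emph{2. Policy.} The value $h_{(k)}(x^{(i)})$ is $+1$ for $k=y^{(i)}$ and $-1$ for all other $k$. If two actions occur in the table, $\tilde h_{(k)}(x^{(i)})$ is positive for $k=y^{(i)}$ and nonpositive for all other $k$. In both cases $y^{(i)}$ is the unique maximizer.

\emph{3. Optimality and limit.} Summing \eqref{eq:key} gives $\sum_ia_i\tilde y_i=0$, so $a$ is feasible. Every feasible $\alpha$ satisfies $\langle a,\alpha\rangle=\sum_i\alpha_i-\mu\sum_i\alpha_i\tilde y_i=\sum_i\alpha_i$, and therefore
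\[
2W(\alpha)=\|\alpha-a\|^2-\|a\|^2+\sum_{i\ne j}\alpha_i\alpha_j\tilde y_i\tilde y_jK_{ij}.
\]
The last sum has absolute value at most $U_b^2\sum_{i\ne j}K_{ij}$. Thus every feasible $\alpha$ with $W(\alpha)\le W(a)$, and in particular every minimizer, satisfies
\[
\|\alpha-a\|^2\le2U_b^2\sum_{i\ne j}K_{ij}.
\]
The right side is zero at $\eta=\infty$, so there $a$ is the unique minimizer. It tends to zero as $\eta\to\infty$, so the minimizers tend to $a$. For each of the finitely many choices of $j$ in \eqref{eq:h}, the values of $h$ and $\tilde h$ are polynomials in $\alpha$ and $K$. They therefore tend to \eqref{eq:values}, and the unique maximizers in step 2 persist for all large $\eta$.
\end{proof}

\noindent\textbf{Remark 1}. The same square solves the limiting problem when $U_b$ is too small for \eqref{eq:a} to be feasible, a regime also treated in \cite{keerthi}. By symmetry, assume $0<N^+\le N^-$, and put $\lambda=U_b/\alpha^+<1$. At $\eta=\infty$, every feasible $\alpha$ satisfies
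\[
2W(\alpha)=\|\alpha-\lambda a\|^2-\lambda^2\|a\|^2-2(1-\lambda)\sum_i\alpha_i .
\]
Moreover, $\sum_i\alpha_i=2\sum_{i:\tilde y_i=1}\alpha_i\le2N^+U_b$, with equality at the feasible point $\lambda a$. Hence $\lambda a$ is the unique solution.

\end{document}
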